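\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}

\title{A Second-Order Dual Approach to Entropy-Regularized\\ Constrained Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider entropy-regularized constrained Markov decision processes (CMDPs) with exact policy evaluation. The dual method of Ying, Ding and Lavaei reaches accuracy $\eps$ in $\widetilde\cO(1/\eps)$ iterations, and the cutting-plane method of Gladin et al.\ needs $\cO(\log^2(1/\eps))$. We prove that, under the Slater condition alone, $\log_2\log_2(1/\eps)+\cO(n\log^2K/(1-\gamma))$ evaluations suffice. Here $n$ is the number of constraints, $\gamma$ is the discount factor, and $K$ is explicit and independent of $\eps$. The proof shows that the dual function is quasi-self-concordant and minimizes it by interleaving cuts with Newton steps. We also prove that every deterministic algorithm needs $\log_2\log_2(1/\eps)-\cO(1)$ evaluations in the worst case. The dependence on $\eps$ is therefore optimal, including its leading constant.
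\end{abstract}

\section{INTRODUCTION}

An agent that controls a vehicle or a network must usually respect safety or resource requirements while it collects reward. Constrained Markov decision processes (CMDPs) express such requirements as lower bounds on expected discounted utilities \citep{altman}.

Many policy-based methods for CMDPs rely on entropy regularization. Without constraints, its benefit is well understood: the natural policy gradient (NPG) method converges linearly from any start and quadratically near the optimum \citep{cen}. With constraints, the known rates are much slower. \citet{ying} showed that the Lagrangian dual is smooth and obtained the complexity $\widetilde\cO(1/\eps)$. \citet{gladin} replaced their outer loop by a cutting-plane method and obtained $\cO(\log^2(1/\eps))$.

The classical theory of Newton's method does not close this gap. Constraints may be redundant or nearly so, the optimal multiplier need not be unique, and the dual Hessian can have arbitrarily small nonzero eigenvalues. We show that, despite these obstacles, the constraints cost only an additive number of policy evaluations that is independent of the accuracy. As in the papers above, the setting is tabular and evaluations are exact.

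\subsection{Contributions}
\begin{itemize}
\item We prove that the dual function is quasi-self-concordant. We also give a primal-dual Newton step that squares the policy error using one evaluation, with no nondegeneracy condition.
\item We give a method that minimizes quasi-self-concordant functions with a number of second-order queries that is logarithmic in the diameter and doubly logarithmic in the accuracy. It does not require strong convexity.
\item We combine these tools to solve entropy-regularized CMDPs with $\log_2\log_2(1/\eps)+\cO(n\log^2K/(1-\gamma))$ evaluations (Theorem~\ref{thm:main}). Of the three assumptions in the main theorem of \citet{ying}, only the Slater condition is kept.
\item We show that the term $\log_2\log_2(1/\eps)$ is necessary for deterministic algorithms (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Related Work}
\paragraph{CMDPs}
The closest papers are \citet{ying} and \citet{gladin}. The first assumes the Slater condition, strong duality, and that all policies visit all states. Besides its $\widetilde\cO(1/\eps)$ bound, it proves $\cO(\log^2(1/\eps))$ for a single constraint. The second assumes the Slater condition, uniqueness of the regularized optimal policies, and uniform ergodicity. It solves the regularized dual with $\cO(n\log^2(1/\eps)/(1-\gamma))$ NPG steps, suppressing problem parameters inside the logarithm, and applies this to the standard CMDP. Its two loops converge linearly, so fixing the regularization weight does not change the order of that bound.

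For the standard CMDP, \citet{li} and \citet{liu} prove $\widetilde\cO(1/\eps)$ bounds, and \citet{ding} prove linear convergence with instance-dependent constants. Recently, \citet{lu} obtained polynomial rates for dual descent without a coverage assumption. We know of no earlier global bound that is doubly logarithmic in $1/\eps$.

\paragraph{Entropy-regularized RL}
Local quadratic convergence for unconstrained MDPs is due to \citet{cen}, and \citet{muller} explain it by viewing NPG as an inexact Newton method. Our local step extends this viewpoint to constraints. Its subproblem resembles the one in constrained policy optimization \citep{achiam}.

\paragraph{Second-order and Cutting-plane Methods}
Quasi-self-concordance was introduced by \citet{bach}. For this class, \citet{carmon} and \citet{doikov} prove global linear rates that depend polynomially on the diameter. We borrow ball-constrained Newton steps and quadratic lower models from that literature. Our cuts follow the classical center-of-gravity method \citep[see][]{ny}, applied to a Minkowski enlargement of the localization set as in \citet{gollapudi}. Our lower bound adapts the resisting oracles of \citet{ny} and the repeated-squaring idea of \citet{arjevani} to policy evaluation.

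\subsection{Notations}
The Euclidean and spectral norms are written $\|\cdot\|$, and $\B$ is the closed unit ball of $\R^n$. Logarithms are natural unless a base is shown. For a distribution $\nu$, put $\langle h,h'\rangle_\nu=\E_\nu[hh']$ and $\|h\|_\nu^2=\langle h,h\rangle_\nu$. For a convex function $f$, put $\|v\|_x^2=v^\top\nabla^2f(x)v$. For policies with positive entries, put $\dist(\pi,\pi')=\|\log\pi-\log\pi'\|_\infty$.

\section{PROBLEM FORMULATION}

\paragraph{Markov Decision Processes}
Fix finite sets $\cS$ and $\cA$, a transition kernel $P$, an initial distribution $\rho$, and $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$. For a policy $\pi$ and a function $h:\cS\times\cA\to\R$, let $V^\pi[h]$ and $Q^\pi[h]$ be the discounted value and action-value functions of the reward $h$, and let $A^\pi[h]=Q^\pi[h]-V^\pi[h]$. The visitation distributions are
\[
d^\pi_\rho(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s),\qquad \nu^\pi(s,a)=d_\rho^\pi(s)\pi(a|s).
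\]
A state that the uniform policy never visits is visited by no policy, so we discard it. We let $d>0$ be the smallest visitation probability $d^\pi_\rho(s)$ of the uniform policy on the remaining states. This is a definition and places no restriction on the instance. When the exploration assumption of \citet{ying} holds, our $d$ is at least theirs.

\paragraph{Constrained MDP With Entropy Regularization}
The data are a reward $r:\cS\times\cA\to[0,1]$, utilities $g:\cS\times\cA\to[0,1]^n$, thresholds $b\in[0,H]^n$, and a weight $\tau\in(0,1]$. Larger weights reduce to $\tau=1$ by rescaling the objective. The problem is
\begin{equation}\label{eq:primal}
V_\tau^\star=\max_\pi\ V_\tau^\pi(\rho):=H\,\E_{\nu^\pi}[r-\tau\log\pi]\quad\text{s.t.}\quad U^\pi_g(\rho):=H\,\E_{\nu^\pi}[g]\ge b .
\end{equation}
Its Lagrangian and dual function are
\[
L(\pi,\lambda)=V_\tau^\pi(\rho)+\lambda^\top(U_g^\pi(\rho)-b),\qquad D(\lambda)=\max_\pi L(\pi,\lambda).
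\]
The maximum is attained by the soft-optimal policy $\pi_\lambda$ for the reward $r_\lambda=r+\lambda^\top g$ (Lemma~\ref{lem:soft}). Put $D^\star_\tau=\min_{\lambda\ge0}D(\lambda)$. All policies generated by our algorithm are soft-max policies, that is, they have positive entries. For these we write
\[
A^\pi_\lambda=A^\pi[r_\lambda-\tau\log\pi],\qquad G_v^\pi=A^\pi[v^\top g].
\]
Note that $A^\pi_{\lambda+v}=A^\pi_\lambda+G^\pi_v$ and $\|G_v^\pi\|_\infty\le H\|v\|_1$.

\paragraph{Policy Evaluation}
One \emph{evaluation} of $\pi$ returns the soft Q-function $r+\gamma PV^\pi[r-\tau\log\pi]$, the functions $Q^\pi[g_i]$, and $d^\pi_\rho$. These are the ingredients of the exact policy gradients of the objective and the constraints, and they all come from one $|\cS|\times|\cS|$ matrix factorization. We count evaluations and assume exact real arithmetic.

\section{PROPERTIES OF CMDP WITH ENTROPY REGULARIZATION}\label{sec:prop}

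This section establishes the structure that the algorithm uses. Its proofs are in Appendix~\ref{app:prop}. The following assumption is in force throughout.

\begin{assumption}[Slater Condition]\label{as:slater}
For a known $\xi>0$, some policy $\bar\pi$ satisfies $U^{\bar\pi}_g(\rho)\ge b+\xi\mathbf 1$.
\end{assumption}

Define
\begin{equation}\label{eq:const}
R=\frac{H(1+\tau\log|\cA|)}{\xi},\quad
\Theta=\frac{11RH^2\log(e/d)}{\tau},\quad
M=\frac{3\sqrt nH^2\Theta}{\tau},\quad K=100MR,
\end{equation}
and $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le R\}$. Since $\xi\le H$, we have $R\ge1+\tau\log|\cA|$ and $K\ge300\Theta\ge3300$. Moreover,
\[
\log K=\cO\Big(1+\log\frac{n\log(e|\cA|)\log(e/d)}{(1-\gamma)^2\,\tau\,\xi}\Big).
\]
A standard argument shows that strong duality need not be assumed.

\begin{lemma}\label{lem:dual}
The function $D$ is convex and infinitely differentiable. With $\pi=\pi_\lambda$,
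\begin{equation}\label{eq:derivs}
\nabla D(\lambda)=U_g^{\pi}(\rho)-b,\qquad u^\top\nabla^2D(\lambda)v=\frac H\tau\langle G^\pi_u,G^\pi_v\rangle_{\nu^\pi}.
\end{equation}
It has a minimizer $\lambda^\star$ over $\R^n_+$, which lies in $\Lambda$. The policy $\pi^\star_\tau=\pi_{\lambda^\star}$ solves \eqref{eq:primal}, and $V^\star_\tau=D^\star_\tau$.
\end{lemma}

\subsection{Dual Quasi-Self-Concordance}
The regularization itself forces the relevant policies to explore.

\begin{lemma}\label{lem:cover}
If $\lambda\in\Lambda$ and $\dist(\pi,\pi_\lambda)\le1$, then $\nu^\pi(s,a)\ge2e^{-\Theta}$ for all $(s,a)$.
\end{lemma}

This bound is exponentially small, but only its logarithm enters the next result.

\begin{proposition}\label{prop:qsc}
For $\lambda\in\Lambda$ and $u,v\in\R^n$,
\[
|\nabla^3D(\lambda)[u,v,v]|\le M\|u\|\;v^\top\nabla^2D(\lambda)v .
\]
\end{proposition}

\subsection{A Primal-Dual Newton Step}
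After one evaluation of $\pi$, we can solve a convex quadratic program in $n$ variables and update the policy:
\begin{equation}\label{eq:newton}
\lambda^+\in\arg\min_{\lambda\in\Lambda}\Big\{L(\pi,\lambda)+\frac H{2\tau}\|A_\lambda^\pi\|^2_{\nu^\pi}\Big\},\qquad
\pi^+\propto\pi\exp(A^\pi_{\lambda^+}/\tau).
\end{equation}

\begin{proposition}\label{prop:local}
If $\sigma=\dist(\pi,\pi^\star_\tau)\le1$, then every choice of $\lambda^+$ in \eqref{eq:newton} gives
\[
\dist(\pi^+,\pi^\star_\tau)\le2^K\sigma^2,\qquad D(\lambda^+)-D_\tau^\star\le2^K\sigma^2 .
\]
\end{proposition}

The proof controls the function $G^\pi_{\lambda^+-\lambda^\star}$ and never the vector $\lambda^+-\lambda^\star$, which is why degenerate constraints do no harm. However, the guaranteed region of quadratic convergence has radius $2^{-K}$, and a linear rate would need on the order of $K$ steps to reach it. The next section reaches it in $\cO(n\log K)$ outer iterations.

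\section{SECOND-ORDER DUAL ALGORITHM}\label{sec:alg}

\subsection{Preliminary Tools}
\paragraph{NPG Subroutine}
With step-size $(1-\gamma)/\tau$, the NPG update for the reward $r_\lambda$ is $\pi^+\propto\pi\exp(A^\pi_\lambda/\tau)$. Let $\mathrm{NPG}(\lambda)$ be the result of
\[
N_2=\lceil H\log K\rceil+1+\lceil\log_2(8K)\rceil
\]
such updates, started from the uniform policy.

\paragraph{Cutting Planes With Newton Steps}
Let $f$ be convex, and let $X\subset\R^n$ be compact and convex with diameter at most $K$. A \emph{$\delta$-oracle} answers a query $x\in X$ with a number $\tilde f(x)$, a vector $\tilde\nabla f(x)$ and a matrix $\tilde\nabla^2f(x)\succeq0$ such that
\[
|\tilde f(x)-f(x)|+K\|\tilde\nabla f(x)-\nabla f(x)\|+K^2\|\tilde\nabla^2f(x)-\nabla^2f(x)\|\le\delta .
\]
Define
\[
q_x(w)=f(x)+\nabla f(x)^\top(w-x)+\frac1{2K}\|w-x\|_x^2,
\]
and let $\tilde q_x$ be the same expression formed from the oracle's answers. Algorithm~\ref{alg:cut} uses these models to localize a minimizer.

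\begin{algorithm}[ht]
\caption{Cutting-Plane Newton Method}\label{alg:cut}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $X$, $K$, $\eps_0$, and a $\delta$-oracle with $\delta=K^{-18}\eps_0$.
\STATE Set $\omega=K^{-14}$ and $N_1=\lceil33n\log K+(n+1)(1+\log_2\log_2(2/\eps_0))\rceil+1$. Query any point of $X$.
\FOR{$t=1,\dots,N_1$}
\STATE Let $F$ be the least value of $\tilde f$ seen so far, and let\\ $Z=\{w\in X:\tilde q_x(w)\le F+2\delta\text{ for every queried }x\}$.
\STATE Let $c$ be the centroid of $Z+\omega\B$. Query the projection $z$ of $c$ onto $Z$.
\STATE Query a minimizer $y$ of $\tilde\nabla f(z)^\top(y-z)+\frac12(y-z)^\top\tilde\nabla^2f(z)(y-z)$ over $C=X\cap(z+3\omega\B)$.
\ENDFOR
\STATE \textbf{Output:} a queried point with the least value of $\tilde f$.
\end{algorithmic}
\end{algorithm}

\subsection{Cutting-Plane Newton Method With NPG Subroutine}
We apply Algorithm~\ref{alg:cut} to $f(x)=D(x/M)$ on $X=M\Lambda$. A query $x=M\lambda$ is answered by evaluating $\pi=\mathrm{NPG}(\lambda)$ and returning
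\begin{equation}\label{eq:oracle}
\tilde f(x)=L(\pi,\lambda),\quad \tilde\nabla f(x)=\frac{U^\pi_g(\rho)-b}M,\quad
\tilde\nabla^2f(x)_{ij}=\frac{H\langle A^\pi[g_i],A^\pi[g_j]\rangle_{\nu^\pi}}{\tau M^2}.
\end{equation}
Algorithm~\ref{alg:main} then finishes with the step \eqref{eq:newton}.

\begin{algorithm}[ht]
\caption{Second-Order Dual Method}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} accuracy $\eps$ and Slater margin $\xi$.
\STATE Evaluate the uniform policy to find $d$, and form the constants \eqref{eq:const}.
\STATE Run Algorithm~\ref{alg:cut} with $\eps_0=2^{-6K}$ and the oracle \eqref{eq:oracle}. Write its output as $M\lambda^{(0)}$.
\STATE Set $\pi^{(0)}=\mathrm{NPG}(\lambda^{(0)})$ and $N_3=\lceil\log_2\log_2(1/\eps)\rceil$.
\STATE For $k=0,\dots,N_3-1$, obtain $(\pi^{(k+1)},\lambda^{(k+1)})$ from $\pi^{(k)}$ by \eqref{eq:newton}.
\STATE \textbf{Output:} $(\pi^{(N_3)},\lambda^{(N_3)})$.
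\end{algorithmic}
\end{algorithm}

\section{CONVERGENCE ANALYSIS}\label{sec:conv}

We first treat the inner and outer loops separately. The proofs for this section are in Appendix~\ref{app:conv}.

\begin{proposition}\label{prop:oracle}
For $\lambda\in\Lambda$, we have $\dist(\mathrm{NPG}(\lambda),\pi_\lambda)\le2^{-8K}$. The answers \eqref{eq:oracle} form a $\delta$-oracle with $\delta=K^{-18}2^{-6K}$.
\end{proposition}

\begin{proposition}\label{prop:cut}
Let $K\ge1000$ and $\eps_0\in(0,1/2]$. Let $X\subset\R^n$ be compact and convex with diameter at most $K$. Suppose that $f:\R^n\to\R$ is convex and $C^3$, and that for all $x\in X$ and $u,v\in\R^n$,
\begin{equation}\label{eq:qsc}
\nabla^2f(x)\preceq I_n,\qquad|\nabla^3f(x)[u,v,v]|\le\|u\|\,\|v\|_x^2 .
\end{equation}
Then the output $\hat x$ of Algorithm~\ref{alg:cut} satisfies $f(\hat x)-\min_Xf\le2\eps_0$.
\end{proposition}

Together with Section~\ref{sec:prop}, these propositions give the main theorem.

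\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:slater} hold and let $\eps\in(0,1/4]$. Algorithm~\ref{alg:main} performs at most
\[
N_3+(2N_1+2)(N_2+1)=\log_2\log_2\frac1\eps+\cO\Big(\frac{n\log^2K}{1-\gamma}\Big)
\]
evaluations, where the implied constant is absolute. Its output $(\pi,\lambda)$ satisfies
\begin{subequations}
\begin{align}
D(\lambda)-D^\star_\tau&\le\eps,\\
\max\{\|\pi-\pi^\star_\tau\|,\ \dist(\pi,\pi^\star_\tau)\}&\le\eps,\\
|V^\pi_\tau(\rho)-V^\star_\tau|&\le\eps,\\
\max_i\,[b_i-U^\pi_{g_i}(\rho)]_+&\le\eps .
\end{align}
\end{subequations}
\end{theorem}

The argument has three parts.
\begin{enumerate}
\item If an iteration of Algorithm~\ref{alg:cut} removes $c$ from $Z+\omega\B$, that set loses a constant fraction of its volume. It always contains a ball of radius $\omega$, so this happens $\cO(n\log K)$ times, whatever the target accuracy.
\item In every other iteration, the error either drops below an eigenvalue of the rescaled Hessian at the optimum, or its ratio to the next larger eigenvalue is squared. There are $n$ eigenvalues, so this happens $\cO(n\log\log(1/\eps_0))=\cO(n\log K)$ times.
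\item The policy $\pi^{(0)}$ then lies in the region of Proposition~\ref{prop:local}, where each evaluation doubles the number of correct digits.
\end{enumerate}

\begin{remark}[Cost Model]
An NPG update needs only the soft Q-function of the single reward $r_\lambda$. If each scalar Q-function and each visitation distribution is charged separately, the total is
\[
\cO\big(nH\log^2K+n^2\log K+n\log\log(1/\eps)\big).
\]
The centroids and quadratic programs require no access to the MDP and are not counted. Exact centroids are expensive for large $n$, and our tolerances are very conservative, so we make no claim about running time or bit complexity.
\end{remark}

A small perturbation of the problem removes the constraint violation, and can also remove the dependence on $d$.

\begin{corollary}\label{cor}
Let Assumption~\ref{as:slater} hold and let $\eps\in(0,1/4]$. A policy with $U^\pi_g(\rho)\ge b$ and $V^\pi_\tau(\rho)\ge V^\star_\tau-\eps$ can be found with $\log_2\log_2(1/\eps)+\cO(nH\log^2K)$ evaluations. If evaluations may use another initial distribution, such a policy can also be found with
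\[
\cO\big(nH\,[\log K_0+\log\log(|\cS|/\eps)]^2\big)
\]
evaluations, where $K_0=K/\log(e/d)$ does not depend on $d$.
\end{corollary}

These results concern the regularized problem. Approximating the standard CMDP requires $\tau$ of order $\eps$, and then our bound is $\cO(\log^2(1/\eps))$. This matches the order of \citet{gladin} without their ergodicity assumption, but does not improve it.

\section{A LOWER BOUND WITH A SINGLE CONSTRAINT}\label{sec:lower}

The following theorem, proved in Appendix~\ref{app:lower}, holds even when the only constraint is vacuous.

\begin{theorem}\label{thm:lower}
Consider a deterministic algorithm that knows all problem data except $P$ and performs at most $N$ evaluations of arbitrary policies. There is a CMDP with $\gamma=1/2$, $\tau=\xi=n=1$, $|\cA|=2$, $|\cS|=8(N+1)(N+2)$ and uniform $\rho$ on which its output $\pi$ satisfies
\[
V^\star_\tau-V^\pi_\tau(\rho)>2^{-2^{N+4}} .
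\]
\end{theorem}

Thus $N=\lfloor\log_2\log_2(1/\eps)\rfloor-4$ evaluations do not suffice for accuracy $\eps$ on the class of CMDPs with these parameters. On the same class, $d\ge1/(2|\cS|)$ and $K=\cO(\log N)$, so Algorithm~\ref{alg:main} uses $N+\cO((\log\log N)^2)$ evaluations. The ratio of the two bounds tends to one as $\eps\to0$.

\section{CONCLUSION}
We showed that entropy-regularized CMDPs can be solved with $\log_2\log_2(1/\eps)$ policy evaluations plus an explicit term independent of $\eps$, and that deterministic algorithms cannot improve the leading term. We do not know whether the additive term $n\log^2K/(1-\gamma)$ is optimal, or whether the lower bound extends to randomized algorithms.

\begin{thebibliography}{99}
\small
\bibitem[Achiam et~al.(2017)]{achiam} Achiam, J., Held, D., Tamar, A., and Abbeel, P. (2017). Constrained policy optimization. \emph{ICML}.
\bibitem[Altman(1999)]{altman} Altman, E. (1999). \emph{Constrained Markov Decision Processes}. CRC Press.
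\bibitem[Arjevani et~al.(2019)]{arjevani} Arjevani, Y., Shamir, O., and Shiff, R. (2019). Oracle complexity of second-order methods for smooth convex optimization. \emph{Mathematical Programming}, 178.
\bibitem[Bach(2010)]{bach} Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4.
\bibitem[Carmon et~al.(2020)]{carmon} Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y.~T., Sidford, A., and Tian, K. (2020). Acceleration with a ball optimization oracle. arXiv:2003.08078.
\bibitem[Cen et~al.(2022)]{cen} Cen, S., Cheng, C., Chen, Y., Wei, Y., and Chi, Y. (2022). Fast global convergence of natural policy gradient methods with entropy regularization. \emph{Operations Research}, 70.
\bibitem[Ding et~al.(2023)]{ding} Ding, D., Wei, C.-Y., Zhang, K., and Ribeiro, A. (2023). Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. arXiv:2306.11700.
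\bibitem[Doikov(2023)]{doikov} Doikov, N. (2023). Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742.
\bibitem[Gladin et~al.(2023)]{gladin} Gladin, E., Lavrik-Karmazin, M., Zainullina, K., Rudenko, V., Gasnikov, A., and Tak\'a\v c, M. (2023). Algorithm for constrained Markov decision process with linear convergence. \emph{AISTATS}. arXiv:2206.01666.
\bibitem[Gollapudi et~al.(2021)]{gollapudi} Gollapudi, S., Guruganesh, G., Kollias, K., Manurangsi, P., Paes Leme, R., and Schneider, J. (2021). Contextual recommendations and low-regret cutting-plane algorithms. \emph{NeurIPS}.
\bibitem[Gr\"unbaum(1960)]{grunbaum} Gr\"unbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics}, 10.
\bibitem[Kakade and Langford(2002)]{kakade} Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. \emph{ICML}.
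\bibitem[Li et~al.(2021)]{li} Li, T., Guan, Z., Zou, S., Xu, T., Liang, Y., and Lan, G. (2021). Faster algorithm and sharper analysis for constrained Markov decision process. arXiv:2110.10351.
\bibitem[Liu et~al.(2021)]{liu} Liu, T., Zhou, R., Kalathil, D., Kumar, P.~R., and Tian, C. (2021). Policy optimization for constrained MDPs with provable fast global convergence. arXiv:2111.00552.
\bibitem[Lu et~al.(2026)]{lu} Lu, M., Lin, M.~Q., Chen, M., and Vaswani, S. (2026). Last-iterate convergence for constrained MDPs: From dual descent to primal-dual. arXiv:2610.39524.
\bibitem[Mei et~al.(2020)]{mei} Mei, J., Xiao, C., Szepesv\'ari, C., and Schuurmans, D. (2020). On the global convergence rates of softmax policy gradient methods. \emph{ICML}.
\bibitem[M\"uller and Mont\'ufar(2022)]{muller} M\"uller, J. and Mont\'ufar, G. (2022). Geometry and convergence of natural policy gradient methods. arXiv:2211.02105.
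\bibitem[Nachum et~al.(2017)]{nachum} Nachum, O., Norouzi, M., Xu, K., and Schuurmans, D. (2017). Bridging the gap between value and policy based reinforcement learning. arXiv:1702.08892.
\bibitem[Nemirovski and Yudin(1983)]{ny} Nemirovski, A. and Yudin, D. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\bibitem[Ying et~al.(2022)]{ying} Ying, D., Ding, Y., and Lavaei, J. (2022). A dual approach to constrained Markov decision processes with entropy regularization. \emph{AISTATS}. arXiv:2110.08923.
\end{thebibliography}

\appendix
\section{Proofs of Results in Section \ref{sec:prop}}\label{app:prop}

The published results that we use are stated in Appendix~\ref{app:support}. We begin with two elementary estimates.

\begin{lemma}\label{lem:pert}
Let $\sigma=\dist(\pi,\pi')$. At every state, $\KL(\pi\|\pi')\le\sigma^2/2$ and $\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1\le\sigma$. Furthermore,
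\[
\|\nu^\pi-\nu^{\pi'}\|_1\le H\sigma,\qquad\|A^\pi[h]-A^{\pi'}[h]\|_\infty\le2H^2\sigma\|h\|_\infty .
\]
\end{lemma}
\begin{proof}
Put $\Delta=\log\pi'-\log\pi$. At each state, Hoeffding's lemma gives $0=\log\E_\pi e^\Delta\le\E_\pi\Delta+\sigma^2/2$. This is the first bound, and Pinsker's inequality gives the second. By Lemma~\ref{lem:pdl},
\[
|\E_{\nu^{\pi'}}h-\E_{\nu^\pi}h|=\Big|\E_{s\sim d_\rho^{\pi'}}\sum_a(\pi'-\pi)(a|s)Q^\pi[h](s,a)\Big|\le H\sigma\|h\|_\infty .
\]
This proves the third bound. It holds for every initial distribution, so $\|V^\pi[h]-V^{\pi'}[h]\|_\infty\le H^2\sigma\|h\|_\infty$. The last bound follows from $A^\pi[h]=h+\gamma PV^\pi[h]-V^\pi[h]$.
\end{proof}

\begin{lemma}\label{lem:adv}
If $\Delta=\log\pi_\lambda-\log\pi$ and $\sigma=\|\Delta\|_\infty$, then $\|A^\pi_\lambda/\tau-\Delta\|_\infty\le H\sigma^2/2$. Consequently, for $v\in\R^n$, the policy $\pi^+\propto\pi\exp(A^\pi_{\lambda+v}/\tau)$ satisfies
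\[
\dist(\pi^+,\pi_\lambda)\le H\sigma^2+2\|G_v^\pi\|_\infty/\tau .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:bellman}, $r_\lambda-\tau\log\pi=\tau\Delta+(V_\lambda-\gamma PV_\lambda)$. By telescoping, the term in parentheses has Q-function $V_\lambda(s)$, so its advantage is zero. Hence $A^\pi_\lambda/\tau=\Delta+\gamma PW-W$ with $W=V^\pi[\Delta]$. Lemma~\ref{lem:pert} gives $-H\sigma^2/2\le W\le0$, which proves the first claim. For the second, write $\pi^+\propto\pi_\lambda e^\eta$ with $\eta=A^\pi_\lambda/\tau-\Delta+G^\pi_v/\tau$. The logarithm of the normalizing factor is at most $\|\eta\|_\infty$ in absolute value, so $\dist(\pi^+,\pi_\lambda)\le2\|\eta\|_\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
As a maximum of affine functions, $D$ is convex. The Jacobian in $V$ of the right side of the first equation in \eqref{eq:bellman} is $\gamma$ times a stochastic matrix. The implicit function theorem therefore shows that $V_\lambda$ is smooth in $\lambda$. Differentiating \eqref{eq:bellman} gives
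\begin{equation}\label{eq:score}
\partial_uV_\lambda=V^{\pi_\lambda}[u^\top g],\qquad\partial_u\log\pi_\lambda=G^{\pi_\lambda}_u/\tau .
\end{equation}
The first identity yields the gradient. By Lemma~\ref{lem:pdl},
\begin{equation}\label{eq:pdlG}
v^\top\big(U_g^{\pi'}(\rho)-U_g^\pi(\rho)\big)=H\,\E_{\nu^{\pi'}}G^\pi_v .
\end{equation}
Take $\pi=\pi_\lambda$ and $\pi'=\pi_{\lambda+tu}$, and differentiate at $t=0$. The derivative of $d^{\pi'}_\rho$ contributes nothing, because $G_v^\pi$ has $\pi$-mean zero at each state. This yields the Hessian.

For $\lambda\ge0$ we have $D(\lambda)\ge L(\bar\pi,\lambda)\ge\xi\|\lambda\|_1$, while $D(0)\le\xi R$. So a minimizer $\lambda^\star$ exists and lies in $\Lambda$. Its optimality conditions are $\nabla D(\lambda^\star)\ge0$ and $\nabla D(\lambda^\star)^\top\lambda^\star=0$. They say that $\pi_{\lambda^\star}$ is feasible and has value $D(\lambda^\star)$. Weak duality completes the proof.
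\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $T$ be independent of the trajectory, with $\Pr(T=t)=(1-\gamma)\gamma^t$. Then $(s_T,a_T)\sim\nu^\pi$. Since $e^{1/(2H)}\le\gamma^{-1/2}$, we have $\E e^{T/(2H)}\le(1-\gamma)/(1-\sqrt\gamma)\le2$. Jensen's inequality gives, for any policy that visits $s$,
\begin{equation}\label{eq:time}
\E[T\mid s_T=s]\le2H\log\E[e^{T/(2H)}\mid s_T=s]\le2H\log\frac2{d^\pi_\rho(s)} .
\end{equation}
For $\lambda\in\Lambda$ we have $0\le r_\lambda\le2R$. Hence both $V_\lambda$ and the soft value of the uniform policy lie in
\begin{equation}\label{eq:range}
[\tau H\log|\cA|,\ \tau H\log|\cA|+2RH].
\end{equation}
By \eqref{eq:bellman}, $\pi_\lambda\ge e^{-2RH/\tau}/|\cA|$. Thus $\pi\ge e^{-\kappa}/|\cA|$ with $\kappa=3RH/\tau$. Let $\E_0$ denote expectation under the uniform policy. A change of measure, Jensen's inequality and \eqref{eq:time} give
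\[
d^\pi_\rho(s)\ge\E_0\big[\mathbf 1\{s_T=s\}e^{-\kappa T}\big]\ge d\exp\big(-2\kappa H\log(2/d)\big).
\]
Therefore $\log(2/\nu^\pi(s,a))\le(1+2\kappa H)\log(2/d)+\kappa+\log|\cA|\le\Theta$, where we used $\log|\cA|\le R/\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:qsc}]
Let $\pi=\pi_\lambda$, and write $\nu=\nu^\pi$, $G_v=G_v^\pi$ and $Q_v=Q^\pi[v^\top g]$. Since $G_v$ is $\nu$-orthogonal to functions of the state,
\begin{equation}\label{eq:third}
\partial_u\|G_v\|_\nu^2=\E_\nu[G_v^2\,\partial_u\log\nu]+2\langle G_v,\partial_uQ_v\rangle_\nu .
\end{equation}
For the first term, differentiate the probabilities of trajectories using \eqref{eq:score}. The differentiated series converges locally uniformly, and
\[
\partial_u\log\nu(s,a)=\frac1\tau\,\E\Big[\sum_{t=0}^TG_u(s_t,a_t)\Bigm|s_T=s,\ a_T=a\Big].
\]
Given $s_T$, the action $a_T$ is independent of $T$. So \eqref{eq:time} and Lemma~\ref{lem:cover} imply $|\partial_u\log\nu|\le(1+2H\Theta)\|G_u\|_\infty/\tau$.

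For the second term, let $P_\pi$ be the transition operator on state-action pairs. Differentiating $Q_v=v^\top g+\gamma P_\pi Q_v$, and using that $G_u$ has $\pi$-mean zero at each state, gives
\[
\partial_uQ_v=\frac1\tau\sum_{t\ge1}(\gamma P_\pi)^t(G_uG_v).
\]
The flow equation for $\nu$ gives $\gamma\nu P_\pi\le\nu$. Hence $\|\gamma P_\pi h\|_\nu^2\le\gamma^2\E_\nu[P_\pi(h^2)]\le\gamma\|h\|_\nu^2$ for every $h$. Since $\sum_{t\ge1}\gamma^{t/2}\le2H$, we obtain $\|\partial_uQ_v\|_\nu\le2H\|G_u\|_\infty\|G_v\|_\nu/\tau$.

Thus \eqref{eq:third} is at most $(1+2H\Theta+4H)\|G_u\|_\infty\|G_v\|_\nu^2/\tau$ in absolute value. The claim follows from \eqref{eq:derivs}, because $1+2H\Theta+4H\le3H\Theta$ and $\|G_u\|_\infty\le H\sqrt n\|u\|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Put $\mu=e^{-\Theta}$, $\nu=\nu^\pi$, $v=\lambda^+-\lambda^\star$, $G=G_v^\pi$ and $\Delta=\log\pi^\star_\tau-\log\pi$. Lemma~\ref{lem:cover} gives $\nu\ge\mu$. Define
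\[
\zeta=\frac{d_\rho^{\pi^\star_\tau}}{d_\rho^\pi}(e^\Delta-1)-\frac{A^\pi_{\lambda^\star}}\tau .
\]
We have $|e^\Delta-1|\le2\sigma$ and $|e^\Delta-1-\Delta|\le\sigma^2$. Lemmas~\ref{lem:pert} and~\ref{lem:adv} then give
\[
\|\zeta\|_\infty\le\frac{H\sigma}\mu\cdot2\sigma+\sigma^2+\frac{H\sigma^2}2\le\frac{4H\sigma^2}\mu .
\]
Since $\lambda^\star\in\Lambda$, the optimality condition for $\lambda^+$ implies
\[
v^\top(U^\pi_g(\rho)-b)+\frac H\tau\langle A^\pi_{\lambda^\star}+G,G\rangle_\nu\le0 .
\]
By \eqref{eq:pdlG} and the mean-zero property of $G$,
\[
\nabla D(\lambda^\star)^\top v=v^\top(U^\pi_g(\rho)-b)+H\langle\zeta+A^\pi_{\lambda^\star}/\tau,G\rangle_\nu .
\]
Combining the last two displays yields
\[
\nabla D(\lambda^\star)^\top v+\frac H\tau\|G\|_\nu^2\le H\langle\zeta,G\rangle_\nu .
\]
Both terms on the left are nonnegative. Hence $\|G\|_\nu\le\tau\|\zeta\|_\infty$, and so
\[
\|G\|_\infty\le\frac{\|G\|_\nu}{\sqrt\mu}\le\frac{4\tau H\sigma^2}{\mu^2},\qquad
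\nabla D(\lambda^\star)^\top v\le\tau H\|\zeta\|_\infty^2\le\frac{16H^3\sigma^2}{\mu^2}.
\]
Lemma~\ref{lem:adv} now gives $\dist(\pi^+,\pi^\star_\tau)\le9H\sigma^2/\mu^2$. By convexity, and by \eqref{eq:pdlG} applied with $\pi'=\pi_{\lambda^+}$ and with $\pi'=\pi_\tau^\star$,
\[
D(\lambda^+)-D^\star_\tau\le\nabla D(\lambda^+)^\top v\le\nabla D(\lambda^\star)^\top v+2H\|G\|_\infty\le24H^3\sigma^2/\mu^2 .
\]
Finally, $24H^3/\mu^2\le Ke^{K/150}\le2^K$.
\end{proof}

\section{Proofs of Results in Section \ref{sec:conv}}\label{app:conv}

\subsection{The NPG Subroutine}
\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
By Lemma~\ref{lem:cen} and \eqref{eq:range}, the distance $\sigma$ to $\pi_\lambda$ after $\lceil H\log K\rceil+1$ updates is at most $4RH/(\tau K)\le1/(2H)$. By Lemma~\ref{lem:adv} with $v=0$, each further update replaces $H\sigma$ by at most its square. The final distance is thus $\sigma\le2^{-8K}$.

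We now use Lemmas~\ref{lem:soft} and~\ref{lem:pert} together with \eqref{eq:derivs}. The error in $\tilde f$ is at most $\tau H\sigma^2/2\le K\sigma$. The error in $\tilde\nabla f$ is at most $\sqrt nH^2\sigma/M\le\sigma$. Each inner product in \eqref{eq:oracle} has error at most $H^2\cdot H\sigma+2H\cdot2H^2\sigma=5H^3\sigma$. So the error in $\tilde\nabla^2f$ is at most $5nH^4\sigma/(\tau M^2)\le\sigma$. This matrix is a Gram matrix, hence positive semidefinite. The weighted sum of the errors is at most $3K^22^{-8K}\le K^{-18}2^{-6K}$.
\end{proof}

\subsection{The Cutting-Plane Newton Method}
In this subsection, the hypotheses of Proposition~\ref{prop:cut} hold. Polarizing \eqref{eq:qsc} gives
\begin{equation}\label{eq:polar}
|\nabla^3f(x)[u,v,w]|\le\|u\|\,\|v\|_x\|w\|_x .
\end{equation}
By symmetry, the Euclidean norm may be placed on any one of the three arguments. Let $B(y,x)=f(y)-f(x)-\nabla f(x)^\top(y-x)$. Parts (a)--(c) below are standard \citep[Lemmas 2.5 and 2.7]{doikov}. Parts (d) and (e) compare distant points without losing an exponential factor.

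\begin{lemma}\label{lem:calc}
For $x,y\in X$ and $v\in\R^n$, put $J=3KB(y,x)$. Then:
\begin{enumerate}
\item[(a)] $\|v\|_y^2\le e^{\|y-x\|}\|v\|_x^2$.
\item[(b)] $\|y-x\|_x^2\le2KB(y,x)$, that is, $q_x(y)\le f(y)$.
\item[(c)] $f\big(x+\frac{y-x}{4K}\big)\le f(x)+\frac1{4K}\big(\nabla f(x)^\top(y-x)+\frac1{4K}\|y-x\|_x^2\big)$.
\item[(d)] $\|v\|_p\le\|v\|_x+\frac12\|v\|\sqrt J$ for every $p$ on the segment $[x,y]$.
\item[(e)] $|(\nabla f(y)-\nabla f(x))^\top v|\le\sqrt J\,\|v\|_x+\frac12\|v\|J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x_t=x+t(y-x)$ and $\psi(t)=\|y-x\|^2_{x_t}$. Part (a) is Gr\"onwall's inequality for $\|v\|_{x_t}^2$. Since $|\psi'|\le K\psi$,
\[
B(y,x)=\int_0^1(1-t)\psi(t)\,dt\ge\psi(0)\frac{K-1+e^{-K}}{K^2}\ge\frac{\psi(0)}{2K},
\]
which is (b). The step in (c) has length at most one, so (c) follows from Taylor's formula, part (a), and $\int_0^1(1-t)e^tdt\le1$.

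Integration by parts gives
\[
\int_0^1\psi\,dt=\psi(0)+\int_0^1(1-t)\psi'\,dt\le2KB(y,x)+KB(y,x)=J .
\]
Thus $\int_0^1\sqrt\psi\,dt\le\sqrt J$. By (a), $\|v\|_{x_t}$ is either identically zero or always positive. In the latter case, \eqref{eq:polar} gives $|\frac d{dt}\|v\|_{x_t}|\le\frac12\|v\|\sqrt{\psi(t)}$. This proves (d). The left side of (e) is at most $\int_0^1\sqrt{\psi(t)}\,\|v\|_{x_t}dt$, so (d) implies (e).
\end{proof}

Fix a minimizer $x^\star$ of $f$ on $X$, and put $\Gamma(x)=f(x)-f(x^\star)$. On $X$ we have $|\tilde q_x-q_x|\le\delta$. The sets $Z$ are compact, convex and decreasing. They contain $x^\star$, because $\tilde q_x(x^\star)\le f(x^\star)+\delta\le F+2\delta$. Moreover,
\begin{equation}\label{eq:inZ}
q_x(w)\le f(x')+4\delta\qquad\text{for }w\in Z\text{ and all points }x,x'\text{ queried so far.}
\end{equation}

Consider one iteration. Let $E$ be the least value of $\Gamma$ among the points queried before it, and let $Z^+$ be the localization set after it. Among the eigenvalues of $\omega^2\nabla^2f(x^\star)$, let $h^-$ be the largest one that is at most $E$, and let $h^+$ be the smallest one that exceeds $E$. Set $h^-=0$ or $h^+=\infty$ when no such eigenvalue exists.

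\begin{lemma}\label{lem:dichotomy}
Suppose that $E>\eps_0$, $\Gamma(y)>\eps_0$ and $c\in Z^++\omega\B$. Then
\[
\Gamma(y)\le\tfrac12\max\{E^2/h^+,\ h^-\}.
\]
\end{lemma}
\begin{proof}
Since $\|z-c\|\le\omega$, there is $w\in Z^+$ with $\|w-z\|\le2\omega$. Note also that $4\delta\le E$.

\emph{Step 1: the gap at $z$ is at most $500K^3E$.}
Let $x$ be an earlier query with $\Gamma(x)=E$, and let $p\in Z$. By \eqref{eq:inZ} and Lemma~\ref{lem:calc}(c), respectively,
\[
\nabla f(x)^\top(p-x)+\frac{\|p-x\|_x^2}{2K}\le E,\qquad
\nabla f(x)^\top(p-x)+\frac{\|p-x\|_x^2}{4K}\ge-4KE .
\]
It follows that
\begin{equation}\label{eq:thin}
\|p-x\|_x^2\le20K^2E,\qquad-9KE\le\nabla f(x)^\top(p-x)\le E .
\end{equation}
Both $w$ and $z$ lie in $Z$, so $\|w-z\|_x\le9K\sqrt E$. Applying \eqref{eq:inZ} to $Z^+$ gives $f(z)+\nabla f(z)^\top(w-z)\le f(x)+E$. With $B=B(z,x)$, this reads
\[
B+\nabla f(x)^\top(w-x)+(\nabla f(z)-\nabla f(x))^\top(w-z)\le E .
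\]
By \eqref{eq:thin} and Lemma~\ref{lem:calc}(e),
\[
B\le10KE+\sqrt{243K^3EB}+3K\omega B\le10KE+243K^3E+B/2 .
\]
Using \eqref{eq:thin} once more, $\Gamma(z)\le B+2E\le500K^3E$.

\emph{Step 2: the point $y$ nearly minimizes $f$ on $C$.}
Let $m(p)=\nabla f(z)^\top(p-z)+\frac12\|p-z\|_z^2$ and $\phi(p)=f(p)-f(z)-m(p)$. The point $y$ minimizes $m$ on $C$ up to an error of $2\delta$. Comparing it with $(y+p)/2$ gives
\begin{equation}\label{eq:mid}
m(y)-m(p)\le-\tfrac14\|y-p\|_z^2+4\delta\qquad(p\in C).
\end{equation}
Lemma~\ref{lem:calc}(a) gives $\phi(y)\le\frac12(e^{3\omega}-1)\|y-z\|_z^2\le\frac14\|y-z\|_z^2$. Taking $p=z$ in \eqref{eq:mid}, we obtain $f(y)\le f(z)+4\delta$. Hence $\Gamma(y)\le K^4E$.

Let $y^\circ$ minimize $f$ on $C$, and put $v=y-y^\circ$. By the mean value theorem and Taylor's formula, there is $p\in[y^\circ,y]$ such that, with $u=p-z$,
\[
\phi(y)-\phi(y^\circ)=\nabla\phi(p)^\top v=\int_0^1(1-t)\nabla^3f(z+tu)[u,u,v]\,dt .
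\]
Write $u=u_1+u_2$, where $u_1$ is the orthogonal projection of $u$ onto the eigenspaces of $\omega^2\nabla^2f(x^\star)$ with eigenvalue greater than $E$. Split the trilinear form as $[u_1,u,v]+[u,u_2,v]$ and apply \eqref{eq:polar}. Local norms at any two points of $C$ agree within a factor $e^{3\omega}\le\sqrt2$. Therefore
\[
\phi(y)-\phi(y^\circ)\le\beta\|v\|_z,\qquad\beta:=\|u_1\|\,\|u\|_y+3\omega\|u_2\|_y .
\]
Adding \eqref{eq:mid} at $y^\circ$ gives
\begin{equation}\label{eq:localgap}
f(y)-f(y^\circ)\le\beta\|v\|_z-\tfrac14\|v\|_z^2+4\delta\le\beta^2+4\delta .
\end{equation}

It remains to bound $\beta$. Optimality of $x^\star$ gives $B(\cdot,x^\star)\le\Gamma$ on $X$. Step 1 and convexity give $\Gamma(z),\Gamma(p)\le K^4E$. So Lemma~\ref{lem:calc}(b) yields
\[
\|u\|_{x^\star}\le\|p-x^\star\|_{x^\star}+\|z-x^\star\|_{x^\star}\le\sqrt{8K^5E}.
\]
By the choice of the splitting, and since $\|u_2\|\le\|u\|\le3\omega$,
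\[
\|u_1\|\le3\omega\sqrt{K^5E/h^+},\qquad\|u_2\|_{x^\star}\le3\sqrt{h^-}.
\]
Lemma~\ref{lem:calc}(d) on the segment $[x^\star,y]$ then gives
\[
\|u\|_y\le3\sqrt{K^5E},\qquad\|u_2\|_y\le3\sqrt{h^-}+3\omega\sqrt{K\Gamma(y)} .
\]
Thus $\beta\le9\omega\big(K^5E/\sqrt{h^+}+\sqrt{h^-}+\omega\sqrt{K\Gamma(y)}\big)$, and
\begin{equation}\label{eq:beta}
\beta^2\le243\,\omega^2K^{10}\big(E^2/h^++h^-+\Gamma(y)\big).
\end{equation}

\emph{Step 3: from $C$ to $X$.}
Let $y'=y+(w-y)/(4K)$. By \eqref{eq:inZ}, $q_y(w)\le f(y)+4\delta$, so Lemma~\ref{lem:calc}(c) gives $f(y')\le f(y)+\delta$. Also, $\|y'-z\|\le3\omega-\omega/(4K)$. Hence $y'+\theta(x^\star-y')\in C$ for $\theta=\omega/(4K^2)$, and convexity gives
\[
f(y^\circ)\le(1-\theta)(f(y)+\delta)+\theta f(x^\star).
\]
With \eqref{eq:localgap}, this implies $\theta\Gamma(y)\le\beta^2+5\delta$. Substituting \eqref{eq:beta}, $\omega=K^{-14}$ and $\delta=K^{-18}\eps_0$, we get
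\[
\Gamma(y)\le\frac{972}{K^2}\Big(\frac{E^2}{h^+}+h^-+\Gamma(y)\Big)+\frac{20\eps_0}{K^2}\le\frac1K\Big(\frac{E^2}{h^+}+h^-+2\Gamma(y)\Big).
\]
Rearranging proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
Suppose that every queried point has $\Gamma>\eps_0$. We count the iterations of two kinds.

If $c\notin Z^++\omega\B$, this convex set lies in a half-space whose boundary contains $c$. By Lemma~\ref{lem:grun}, its volume is at most $1-1/e$ times that of $Z+\omega\B$. All these sets contain $x^\star+\omega\B$ and are contained in $x^\star+2K\B$. The number of such iterations is therefore at most
\[
\frac{n\log(2K^{15})}{\log(e/(e-1))}\le33n\log K .
\]

Lemma~\ref{lem:dichotomy} applies to all other iterations. The error $E$ never increases, and it lies in one of at most $n+1$ fixed intervals $[h^-,h^+)$. Consider the iterations of this second kind that start in a given interval. At most one of them reduces the error to $h^-/2$ or less, since the error then leaves the interval. For each of the others, $h^+$ is finite, and $E/h^+$ is replaced by at most $\frac12(E/h^+)^2$. After $j$ of these, $\eps_0<E\le h^+2^{1-2^j}\le2^{1-2^j}$. Hence $j\le\log_2\log_2(2/\eps_0)$.

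The two counts add up to less than $N_1$, which is a contradiction. So some queried point has $\Gamma\le\eps_0$, and $\Gamma(\hat x)\le\eps_0+2\delta\le2\eps_0$.
\end{proof}

\subsection{The Main Theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set $M\Lambda$ has diameter at most $2MR\le K$. By \eqref{eq:derivs}, $\nabla^2D\preceq(nH^3/\tau)I_n\preceq M^2I_n$. Together with Proposition~\ref{prop:qsc}, this shows that $f(x)=D(x/M)$ satisfies \eqref{eq:qsc}. Propositions~\ref{prop:oracle} and~\ref{prop:cut} give $D(\lambda^{(0)})-D^\star_\tau\le2\eps_0$.

Put $\mu=e^{-\Theta}$. Since $\pi^\star_\tau$ is feasible, $L(\pi^\star_\tau,\lambda^{(0)})\ge D^\star_\tau$. Lemmas~\ref{lem:soft} and~\ref{lem:cover} and Pinsker's inequality give, for every state $s$,
\[
2\eps_0\ge D(\lambda^{(0)})-L(\pi^\star_\tau,\lambda^{(0)})\ge\frac{\tau\mu}2\|\pi^\star_\tau(\cdot|s)-\pi_{\lambda^{(0)}}(\cdot|s)\|_1^2 .
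\]
The entries of both policies are at least $\mu$. Hence
\[
\dist(\pi_{\lambda^{(0)}},\pi^\star_\tau)\le2\tau^{-1/2}\mu^{-3/2}2^{-3K}\le Ke^{K/200}2^{-3K}\le2^{-2K-1}.
\]
Let $\sigma_k=\dist(\pi^{(k)},\pi^\star_\tau)$. Proposition~\ref{prop:oracle} now gives $\sigma_0\le2^{-2K}$. By Proposition~\ref{prop:local} and induction, both $\sigma_k$ and $D(\lambda^{(k)})-D^\star_\tau$ are at most $2^{-K}2^{-2^k}$ for $k\ge1$. For $k=N_3$, both are at most $2^{-K}\eps$.

Put $\sigma=\sigma_{N_3}$. By Lemma~\ref{lem:pert} and $|\cS|\le1/d\le e^\Theta$, we have $\|\pi-\pi^\star_\tau\|\le\sqrt{|\cS|}\,\sigma\le\eps$. Each utility of $\pi$ differs from that of $\pi^\star_\tau$ by at most $H^2\sigma\le\eps$, which bounds the constraint violation. Finally,
\[
|V^\pi_\tau(\rho)-V^\star_\tau|\le|L(\pi,\lambda^\star)-D(\lambda^\star)|+RH^2\sigma\le\tau H\sigma^2/2+RH^2\sigma\le K\sigma\le\eps .
\]

The algorithm spends one evaluation on finding $d$, then $N_2+1$ on each of the $2N_1+1$ queries, $N_2$ on $\pi^{(0)}$, and $N_3$ on the last loop. Since $\log_2\log_2(2/\eps_0)=\log_2(6K+1)$, we have $N_1=\cO(n\log K)$. Also, $N_2=\cO(H\log K)$.
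\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $\eta=\eps/(9R)$. Since $\xi R\ge1$, we have $\eta\le\xi/36$. Take $\alpha=0$ for the first claim and $\alpha=\eta/(\xi R)$ for the second. Replace $\rho$ by $\rho'=(1-\alpha)\rho+\alpha\,\mathrm{Unif}(\cS)$, and replace $b$ by $b+2\eta\mathbf 1$.

All values and utilities lie in $[0,\xi R]$, so changing $\rho$ moves them by at most $\eta$. The new problem therefore has Slater margin $\xi/2$, and its optimal multiplier has $\ell_1$-norm at most $2R$. The policy $\pi^\star_\tau$ violates the new constraints by at most $3\eta$. Evaluating the new Lagrangian at $\pi_\tau^\star$ shows that the new optimal value is at least $V^\star_\tau-\eta-6R\eta$.

Apply Theorem~\ref{thm:main} to the new problem with accuracy $\eta$. Its output satisfies $U^\pi_g(\rho)\ge b$ and $V^\pi_\tau(\rho)\ge V^\star_\tau-3\eta-6R\eta\ge V^\star_\tau-\eps$. For the counts, note that $\log_2\log_2(1/\eta)=\log_2\log_2(1/\eps)+\cO(\log K_0)$. The new value of $K$ is $4K_0\log(e/d')$, where $d'=d$ in the first case and $d'\ge\alpha/(H|\cS|)$ in the second.
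\end{proof}

\section{Proof of the Result in Section \ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instances.}
Let $m=8(N+1)$. The states are the pairs $(k,i)$ with layer $0\le k\le N+1$ and $1\le i\le m$. The actions are $\pm1$. Take $g\equiv1$ and $b=0$, so that the utility reveals nothing about $P$.

Fix $w_0\in\{\pm1\}^m$ with zero sum. State $(0,i)$ is absorbing and has reward $(1+w_0(i))/2$. All other rewards are zero. For $k\ge1$, set
\[
P\big((k-1,j)\mid(k,i),a\big)=\frac{1+a\,u_k(i)\,w_{k-1}(j)}m ,
\]
where $u_k,w_k\in[-1,1]^m$ will be chosen below and each $w_k$ has zero sum.

For a policy, let $\beta_k(i)$ and $h_k(i)$ be its mean action and its entropy at $(k,i)$. Let $V_k\in\R^m$ be its soft value on layer $k$, let $\bar V_k$ be the average entry of $V_k$, and let $z_k=w_k^\top V_k/m$. For $k\ge1$, the soft Q-function and the soft value are
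\begin{equation}\label{eq:layers}
\tfrac12\big(\bar V_{k-1}+a\,u_k(i)z_{k-1}\big)\quad\text{and}\quad V_k(i)=\tfrac12\big(\bar V_{k-1}+\beta_k(i)u_k(i)z_{k-1}\big)+h_k(i).
\end{equation}

\emph{The adversary.}
We may assume that the algorithm evaluates exactly $N$ policies $\pi^1,\dots,\pi^N$. Call its output $\pi^{N+1}$, and mark the quantities of $\pi^l$ with the superscript $l$. On seeing $\pi^t$, the adversary fixes $w_t$ and $u_t$ so that:
\begin{enumerate}
\item[(i)] $w_t^\top\mathbf 1=0$, and $w_t^\top h_t^l=u_t^\top\beta_t^l=0$ for all $l\le t$;
\item[(ii)] $w_t(i)=1$ whenever $u_t(i)\ne0$;
\item[(iii)] at least $m/4$ entries of $u_t$ are $\pm1$.
\end{enumerate}
To see that this is possible, note that a vertex of the section of a cube $[-1,1]^p$ by $q$ homogeneous linear equations has at least $p-q$ entries equal to $\pm1$. There are at most $N+2$ equations for $w_t$. After a change of sign if needed, we obtain $w_t$ with at least $3(N+1)$ entries equal to $1$. We choose $u_t$ supported on those entries in the same way. It is subject to at most $N+1$ equations, so at least $2(N+1)=m/4$ of its entries are $\pm1$.

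The adversary answers query $t$ using the instance with $u_k=w_k=0$ for all $k>t$. We check that the final instance gives the same answer. In both instances, (i), (ii) and \eqref{eq:layers} imply $z_k^t=0$ for all $k\ge t$. By \eqref{eq:layers}, the soft Q-function of $\pi^t$ therefore does not depend on the vectors with index above $t$.

The visitation distribution of $\pi^t$ equals $1/(2|\cS|)$ on the top layer. Suppose that it equals a constant $x$ on a layer $k>t$. Since $u_k^\top\beta_k^t=0$, it then equals $1/(2|\cS|)+x/2$ on layer $k-1$. By downward induction, the two instances give the same visitation on all layers $k\ge t$. On lower layers, the visitation is determined by that on layer $t$ and by vectors already fixed. Thus all answers are consistent with the final instance.

\emph{The remaining error.}
The constraint is vacuous, so the optimal policy satisfies the soft Bellman equation. This gives $V_0^\star(i)=1+w_0(i)+2\log2$, and hence $z_0^\star=1$. For $k\ge1$,
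\[
V_k^\star(i)=\tfrac12\bar V_{k-1}^\star+\log\big(2\cosh(u_k(i)z^\star_{k-1}/2)\big),\qquad\beta_k^\star(i)=\tanh(u_k(i)z^\star_{k-1}/2).
\]
On $[0,1]$ we have $\tanh x\ge x/2$ and $\log\cosh x\ge x^2/4$. Let $c_k=64^{1-2^k}$, so that $z_0^\star=c_0$. If $z^\star_{k-1}\ge c_{k-1}$, then (i)--(iii) give
\[
z_k^\star=\frac1m\sum_{i:\,u_k(i)\ne0}\log\cosh\big(u_k(i)z^\star_{k-1}/2\big)\ge\frac{c_{k-1}^2}{64}=c_k .
\]
Thus $z_N^\star\ge c_N$. Write $u=u_{N+1}$, $\beta^\star=\beta^\star_{N+1}$ and $\beta=\beta_{N+1}^{N+1}$. Then $u^\top\beta=0$, $u^\top\beta^\star\ge mc_N/16$ and $\|u\|^2\le m$. The Cauchy--Schwarz inequality gives $\|\beta-\beta^\star\|^2\ge mc_N^2/256$.

Finally, $Hd^\pi_\rho(s)\ge1/|\cS|$ for every policy and state. Lemma~\ref{lem:soft} with $\lambda=0$ and Pinsker's inequality on the top layer yield
\[
V^\star_\tau-V_\tau^{\pi^{N+1}}(\rho)\ge\frac{\|\beta-\beta^\star\|^2}{2m(N+2)}\ge\frac{c_N^2}{512(N+2)}=\frac{8}{N+2}\,2^{-12\cdot2^N}>2^{-2^{N+4}} .\qedhere
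\]
\end{proof}

\section{Supporting Lemmas}\label{app:support}

\begin{lemma}[Performance difference; \citealp{kakade}]\label{lem:pdl}
For all policies $\pi,\pi'$ and every $h:\cS\times\cA\to\R$, we have $\E_{\nu^{\pi'}}h-\E_{\nu^\pi}h=\E_{\nu^{\pi'}}A^\pi[h]$.
\end{lemma}

\begin{lemma}[Soft optimality; \citealp{nachum,mei}]\label{lem:soft}
The optimal soft value $V_\lambda:\cS\to\R$ and the soft-optimal policy $\pi_\lambda$ for the reward $r_\lambda$ are uniquely determined by
\begin{equation}\label{eq:bellman}
V_\lambda(s)=\tau\log\sum_a\exp\frac{(r_\lambda+\gamma PV_\lambda)(s,a)}\tau,\qquad\tau\log\pi_\lambda=r_\lambda+\gamma PV_\lambda-V_\lambda .
\end{equation}
For every policy $\pi$,
\[
D(\lambda)-L(\pi,\lambda)=\tau H\sum_sd^\pi_\rho(s)\KL\big(\pi(\cdot|s)\,\|\,\pi_\lambda(\cdot|s)\big).
\]
\end{lemma}

\begin{lemma}[Linear convergence of NPG; \citealp{cen}, Theorem 1]\label{lem:cen}
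Let $\pi_0,\pi_1,\dots$ be the NPG iterates for the reward $r_\lambda$ with step-size $(1-\gamma)/\tau$. Let $Q_0$ and $Q^\star$ be the soft Q-functions of $\pi_0$ and $\pi_\lambda$ for this reward. Then
\[
\dist(\pi_{t+1},\pi_\lambda)\le2\gamma^t\|Q^\star-Q_0\|_\infty/\tau .
\]
\end{lemma}

\begin{lemma}[\citealp{grunbaum}]\label{lem:grun}
A hyperplane through the centroid of a convex body leaves at most a fraction $1-1/e$ of its volume on either side.
\end{lemma}

\end{document}
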